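\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lsm}{\mathcal{L}_{\mathrm{sm}}}
\newcommand{\Ldsm}{\mathcal{L}_{\mathrm{dsm}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Variance Decomposition of Arbitrary Order\\ Denoising Score Matching by Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoising Score Matching (DSM) learns the derivatives of a log-density by regression on random targets. Zhang et al.\ (2025) showed that, at every order and for general smooth noise, its loss equals the Score Matching (SM) loss plus the weighted conditional variance of the target. Their argument differentiates a posterior expectation once per order, then expands a square and eliminates a cross term. \emph{How much of this computation is needed?} We replace both calculations by the fact that averaging commutes with affine maps. The difference of two squared errors is affine in the target, which gives the decomposition for an arbitrary input-dependent weight matrix. The target, multiplied by its posterior weight, is linear in the noise kernel, which gives unbiasedness at all orders at once. Each proof takes a few lines from the definitions. We also show that the one analytic condition we use, beyond smoothness, is necessary.
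\end{abstract}

\section{INTRODUCTION}

The score of a noisy data distribution is rarely available, but the score of the noise kernel is. DSM regresses on the second in order to learn the first, and \citet{vincent2011} showed that this changes the loss only by a constant. The main theorem of \citet[Theorem~3.5]{zhang2025} identifies the constant for scores of any order $k$ and a weight matrix $W$:
\begin{equation}\label{eq:source}
\Lsm=\Ldsm-\tr\E_{p(x_t)}\bigl[W\,\mathbb V_{x_0|x_t}(h_k)\bigr].
\end{equation}
Here $h_k$ is any target whose posterior mean is the $k$th order score. Their Theorem~3.3 constructs such targets by a recursion. The variance in \eqref{eq:source} generally depends on $x_t$, which is the sense in which DSM is heteroscedastic.

We reprove both theorems, so that no work is left inside the hypothesis of \eqref{eq:source}. In each case we exhibit an affine map and move the average inside it. Its coefficients never have to be found. The paper makes three contributions.
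\begin{itemize}
\item \textbf{The decomposition without a cross-term calculation.} We obtain \eqref{eq:source} by evaluating one affine function at one point. The weight may depend on the input and need not be symmetric or positive (Theorem~\ref{thm:loss}).
\item \textbf{All orders at once.} We solve the recursion for $h_k$ in closed form. Unbiasedness then follows without differentiating a posterior expectation, and the first order needs no separate treatment (Theorem~\ref{thm:target}).
\item \textbf{No loss of generality.} We state the interchange of derivative and integral that the argument needs, and show that the conclusion implies it (Lemma~\ref{lem:necessary}).
\end{itemize}
The decomposition by itself is a classical bias--variance identity with short proofs, so the saving there is modest. The larger saving is in the second item. Section~\ref{sec:related} makes the comparison and credits the ideas we use.

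\section{PRELIMINARIES}

\paragraph{Kernel, marginal and posterior:}
Fix the noise level and abbreviate $z=x_0$ and $x=x_t\in\R^d$. Let $\mu$ be the law of $z$, and let $K_z(x)=p(x\mid z)$ be the jointly measurable noise density. The marginal density is $p(x)=\int K_z(x)\,\mu(dz)$, and we consider only points with $p(x)>0$. The posterior is carried by $Z_x=\{z:K_z(x)>0\}$, and its expectation is
\begin{equation}\label{eq:posterior}
\E_{z|x}[f]=\int_{Z_x} f(z)\,w_z(x)\,\mu(dz),\qquad w_z=\frac{K_z}{p}.
\end{equation}

\paragraph{Scores and targets:}
All derivatives are in $x$, and $\nabla$ places the new tensor index last. The $k$th order score is $s_k=\nabla^k\log p$. The recursive targets of \citet{zhang2025} are
\begin{equation}\label{eq:recursion}
h_1=\nabla\log K_z,\qquad
h_k=\nabla h_{k-1}+h_{k-1}\otimes(\nabla\log K_z-\nabla\log p).
\end{equation}

\paragraph{Weighted losses:}
Inside a loss, tensors of order $k$ are read as vectors in $\R^{d^k}$. Let $W=W(x)$ be a measurable real square matrix of that size, and put $Q(v)=v^\top Wv$. For a measurable model $s_k(x;\theta)$ and target $h(z,x)$, define
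\[
\Lsm=\E_x\,Q\bigl(s_k(x;\theta)-s_k(x)\bigr),\qquad
\Ldsm=\E_{z,x}\,Q\bigl(s_k(x;\theta)-h(z,x)\bigr).
\]

\section{ANALYSIS}

We treat the targets in Section~\ref{sec:targets}, the loss in Section~\ref{sec:loss}, and the role of regularity in Section~\ref{sec:regularity}. The two theorems carry the same numbers as their counterparts in \citet{zhang2025}. Their proofs, given in Appendix~\ref{app:proofs}, are independent of each other.

\subsection{Arbitrary order targets in closed form}\label{sec:targets}

The original argument passes derivatives through integrals without listing conditions. We begin by saying what is required.

\begin{definition}\label{def:regular}
The mixture is \emph{$k$-smooth at $x$} if $p$ and each $K_z$ with $z\in Z_x$ are $C^k$ near $x$. It is \emph{$k$-regular at $x$} if, in addition,
\begin{equation}\label{eq:regular}
\int_{Z_x}\nabla^jK_z(x)\,\mu(dz)=\nabla^jp(x)\qquad(1\le j\le k),
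\end{equation}
with absolutely convergent integrals.
\end{definition}

\begin{remark}\label{rem:regular}
For positive kernels, \eqref{eq:regular} is differentiation of $p=\int K_z\,\mu(dz)$ under the integral sign. Suppose that $K_z(x)=\kappa(x-\alpha z)$, where $\kappa>0$ has bounded continuous derivatives of orders $0,\dots,k$. Dominated convergence then gives $k$-regularity at every point, for every data distribution. This covers Gaussian, Cauchy and Student $t$ noise.
\end{remark}

\begin{theorem}[Closed form and unbiasedness]\label{thm:target}
Let $k\ge1$. If the mixture is $k$-smooth at $x$, then at that point the targets \eqref{eq:recursion} satisfy
\begin{equation}\label{eq:closed}
h_k=\frac{p}{K_z}\,\nabla^{k-1}\Bigl(\frac{\nabla K_z}{p}\Bigr)\qquad(z\in Z_x).
\end{equation}
If it is $k$-regular at $x$, then $\E_{z|x}[h_k]=s_k(x)$.
\end{theorem}

\begin{remark}
The factor $p/K_z$ in \eqref{eq:closed} cancels the posterior weight, and what remains is linear in $K_z$. Averaging therefore replaces $K_z$ by $p$ and leaves $\nabla^{k-1}(\nabla p/p)$, which is the score. See Appendix~\ref{prf:target}.
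\end{remark}

\subsection{Decomposition of the loss}\label{sec:loss}

We now state the main theorem. It applies to every unbiased target, including those of Theorem~\ref{thm:target}.

\begin{theorem}[Variance decomposition]\label{thm:loss}
Suppose that, for almost every $x$, we have $\E_{z|x}[h]=s_k(x)$ and the conditional covariance
\[
V(x)=\E_{z|x}\bigl[(h-s_k(x))(h-s_k(x))^\top\bigr]
\]
is finite. At each such $x$,
\begin{equation}\label{eq:pointwise}
\E_{z|x}\,Q\bigl(s_k(x;\theta)-h\bigr)=Q\bigl(s_k(x;\theta)-s_k(x)\bigr)+\tr\bigl(W(x)V(x)\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\Ldsm=\Lsm+\E_x\tr(WV)
\end{equation}
whenever the two losses converge absolutely. If $W$ is positive semidefinite, \eqref{eq:main} holds in $[0,\infty]$ without that condition.
\end{theorem}

\begin{remark}
Rearranging \eqref{eq:main} and exchanging trace and expectation gives \eqref{eq:source} whenever the terms of \eqref{eq:source} exist. The proof, in Appendix~\ref{prf:loss}, compares the loss of the model with the loss of the true score on the same target. Their difference is affine in the target, so its average is unchanged if the target is replaced by its mean. After this replacement the first loss is the SM loss and the second is zero.
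\end{remark}

\subsection{Necessity of the regularity condition}\label{sec:regularity}

Neither theorem depends on the next lemma. It shows that Definition~\ref{def:regular} excludes no smooth mixture for which the score identities are true.

\begin{lemma}\label{lem:necessary}
Let the mixture be $k$-smooth at $x$. Suppose that, for each $1\le j\le k$, the target $h_j$ is integrable under the posterior and $\E_{z|x}[h_j]=s_j(x)$. Then the mixture is $k$-regular at $x$.
\end{lemma}

\begin{remark}
The induction of \citet{zhang2025} passes through all these identities on its way to order $k$. Any assumptions that justify it for a $k$-smooth mixture therefore imply ours. The lemma is proved in Appendix~\ref{prf:necessary}.
\end{remark}

\section{EVALUATIONS}

We check the formulas on exact examples with $d=1$.

\paragraph{Low orders:}
Formula \eqref{eq:closed} gives
\begin{equation}\label{eq:low}
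h_2=\frac{K_z''}{K_z}-s_1\frac{K_z'}{K_z},\qquad
h_3=\frac{K_z'''}{K_z}-2s_1\frac{K_z''}{K_z}+(s_1^2-s_2)\frac{K_z'}{K_z}.
\end{equation}
Since $K_z''/K_z=(\log K_z)''+((\log K_z)')^2$, the first expression is the second order target in \citet[Definition~3.1]{zhang2025}.

\paragraph{Input-dependent variance:}
Let $z$ be uniform on $\{-1,1\}$, add standard Gaussian noise, and put $m=\E_{z|x}[z]=\tanh x$. Then $h_1=z-x$ and $h_2=xm-z(x+m)$. Their posterior means are $m-x$ and $-m^2$, the first two derivatives of $\log p=\log\cosh x-x^2/2+\mathrm{const}$. Their variances are $1-m^2$ and $(x+m)^2(1-m^2)$, so the regression is heteroscedastic at both orders.

\paragraph{Smoothness without regularity:}
Appendix~\ref{app:example} gives positive analytic kernels with an analytic marginal for which, at $x=0$,
\[
\E_{z|x}[h_1]=0\ne\tfrac14=s_1(0),\qquad \E_{z|x}[h_2]=-1\ne-\tfrac{17}{16}=s_2(0).
\]
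Smoothness alone therefore does not give the score identities at every point.

\section{DISCUSSION AND LIMITATIONS}

\paragraph{Where the computation went}
Differentiating a posterior expectation produces two terms, because both the target and the posterior depend on $x$. Recursion \eqref{eq:recursion} records these terms separately. Together they form the derivative of the single product $w_zh_{k-1}$, which is integrated against the fixed measure $\mu$. Keeping this product intact is what makes the recursion collapse.

\paragraph{Scope}
We cover the two theorems in the body of \citet{zhang2025}. We do not address their later lemmas on parameter variance, Godambe weighting and its approximation. The closed form also does not change what training requires: $h_k$ still involves the marginal scores of orders below $k$.

\section{RELATED WORK}\label{sec:related}

Identity \eqref{eq:pointwise} is the classical formula for the mean of a quadratic form. \citet{vincent2011} relates the first order losses by expanding both and matching their inner products. \citet[Appendix~B.3]{zhang2025} insert the posterior mean, expand, and show that the cross term vanishes. Their proof is written for $W=I$. Two other standard proofs are short because they quote the cancellation. One invokes the $L^2$ projection identity for conditional expectation, as in \citet[Appendix~D.4]{ranganath2026}. The other takes a trace in $\E[rr^\top]=\mathbb V(r)+\E[r]\E[r]^\top$ \citep[Chapter~1]{seber2003}, whose entries are themselves the cases $W=e_ie_j^\top$ of \eqref{eq:pointwise}.

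The closest argument to ours is the one for Bregman divergences \citep{banerjee2005,adlam2022}, which works out the difference of two losses explicitly and then averages it. The idea of subtracting two losses comes from there, and the affine structure behind it goes back at least to \citet{savage1971}. We claim no novelty for that idea. Our proof only drops the explicit formula, since the degree of the difference and its value at one point are enough.

For the targets, the first order is Fisher's identity and the second is a form of the identity of \citet{louis1982}. Higher order denoising formulas for Gaussian noise appear in \citet{meng2021} and \citet{lu2022}, and the general recursion is due to \citet{zhang2025}. We solve it with an integrating factor, the device behind Rodrigues' formula for Hermite polynomials. \citet[Theorem~3]{dytso2021} use this device on a recursion for posterior moments in scalar exponential families, and they also work with the representation \eqref{eq:posterior}. Here it is applied to the individual target, before averaging, for a general kernel. We are not aware of an earlier statement of \eqref{eq:closed}. Table~\ref{tab:compare} summarizes the comparison.

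\begin{table}[htb]
\centering\small
\caption{What each proof needs besides the definitions and linearity of expectation.}
\label{tab:compare}
\vspace{4pt}
\begin{tabular}{llp{7.6cm}}
\toprule
\textbf{Result} & \textbf{Proof} & \textbf{Ingredients}\\
\midrule
Decomposition & Zhang et al. & Insertion of the mean, expansion, vanishing cross term\\
& Projection & Orthogonality of the residual, Pythagoras, $W\succeq0$\\
& Trace & The matrix form of the same identity\\
& Bregman & An explicit formula for the difference of two losses\\
& This paper & Two quadratics have the same leading part\\
\midrule
Unbiasedness & Zhang et al. & Fisher's identity, then at each order an interchange, the product rule and the derivative of the posterior\\
& This paper & The product rule and the interchange \eqref{eq:regular}\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

We asked how much computation the relation between DSM and SM requires. The product rule and linearity of expectation suffice. Averaging turns the kernel into the marginal, which makes the targets unbiased. In a difference of losses it turns the target into the score, which gives the variance decomposition.

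\appendix

\section{Evaluation Details}\label{app:example}

We construct the smooth mixture that is not regular. Let $\varphi$ be the standard normal density. For $z=1,2,\dots$, set $\mu(\{z\})=2^{-z}$ and
\[
K_z=\varphi\,(1+g_z),\qquad g_z(x)=\tfrac14\bigl(2\sin(2^{z-1}x)-\sin(2^zx)\bigr).
\]
Each $g_z$ is odd and $|g_z|\le 3/4$, so $K_z$ is a positive analytic probability density. With $u_z(x)=2^{-z}\sin(2^zx)$ we have $2^{-z}g_z=(u_{z-1}-u_z)/4$. The sum over $z$ telescopes, giving
\[
p(x)=\varphi(x)\bigl(1+\tfrac14\sin x\bigr),\qquad s_1(0)=\tfrac14,\qquad s_2(0)=-\tfrac{17}{16}.
\]
On the other hand, $g_z(0)=g_z'(0)=g_z''(0)=0$. Hence $K_z'/K_z=0$ and $K_z''/K_z=-1$ at the origin. By \eqref{eq:recursion} and \eqref{eq:low}, $h_1=0$ and $h_2=-1$ there for every $z$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:target}}\label{prf:target}

\begin{proof}
Since $\nabla w_z=w_z(\nabla\log K_z-\nabla\log p)$, multiplying \eqref{eq:recursion} by $w_z$ gives $w_zh_1=\nabla K_z/p$ and $w_zh_k=\nabla(w_zh_{k-1})$. Thus
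\[
w_zh_k=T_kK_z,\qquad\text{where } T_kf=\nabla^{k-1}(\nabla f/p),
\]
which is \eqref{eq:closed}. By the product rule, $T_kf(x)$ is a linear function of $\nabla f(x),\dots,\nabla^kf(x)$ whose coefficients depend only on $p$ and $x$. So \eqref{eq:posterior} and \eqref{eq:regular} give
\[
\E_{z|x}[h_k]=\int_{Z_x}T_kK_z(x)\,\mu(dz)=T_kp(x)=\nabla^k\log p(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}\label{prf:loss}

\begin{proof}
Fix $x$, and write $a=s_k(x;\theta)$ and $s=s_k(x)$. The map $u\mapsto Q(a-u)-Q(s-u)$ is affine, because both terms have quadratic part $Q(u)$. Its mean at $u=h$ is therefore its value at $u=\E_{z|x}[h]=s$:
\[
\E_{z|x}\bigl[Q(a-h)-Q(s-h)\bigr]=Q(a-s).
\]
By the definition of $V$, we have $\E_{z|x}Q(s-h)=\sum_{i,j}W_{ij}V_{ji}=\tr(WV)$. Adding the two equations gives \eqref{eq:pointwise}. Averaging over $x$ gives \eqref{eq:main}, by Fubini's theorem when the losses converge absolutely and by Tonelli's when $W\succeq0$.
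\end{proof}

\subsection{Proof of Lemma~\ref{lem:necessary}}\label{prf:necessary}

\begin{proof}
By \eqref{eq:closed}, the hypothesis says that
\[
\int_{Z_x}T_jK_z(x)\,\mu(dz)=T_jp(x)\qquad(1\le j\le k),
\]
with absolute convergence. By the product rule, $p(x)\,T_jf(x)$ equals $\nabla^jf(x)$ plus a linear function of $\nabla f(x),\dots,\nabla^{j-1}f(x)$. This system is triangular with identity diagonal. Hence $\nabla^jf(x)$ is a linear function of $T_1f(x),\dots,T_jf(x)$, with coefficients independent of $f$. Applying that function to the displayed identities gives \eqref{eq:regular}, again with absolute convergence.
\end{proof}

\end{document}
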